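# How correlation-robust is the ordered-weighted LASSO? Worst-case variance and an oracle inequality without compatibility

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C13, C52, C55, G12

**Keywords:** Ordered-weighted LASSO; Oracle inequality; Correlated predictors; Bias–variance trade-off

## Abstract

The ordered-weighted LASSO (OWL) is recommended for correlated predictors because it is thought to be more stable than the LASSO. We ask how stable its fit is under the least favourable correlations. For a fixed design with bounded columns, sub-Gaussian errors and non-random weights above the noise level, we prove an oracle inequality with no condition on correlations. Its remainder is governed by an effective dimension computed from the weights and an $\ell_1$ radius. With $N$ Gaussian observations and a radius of at most order $\sqrt N$, this dimension gives the worst-case variance up to one logarithmic factor, provided the weights vary by at most a factor of two and are small relative to the radius. For a fixed radius and at least order $\sqrt N$ predictors, and ignoring logarithms, suitable weights achieve variance $N^{-3/4}$ at a small fixed bias. LASSO, Ridge and Elastic Net with non-random tuning cannot go below $N^{-1/2}$ at that bias. Under an additional source condition, OWL attains the minimax prediction rate $N^{-2/3}$, which those three methods miss.

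## 1. Introduction

Shrinkage estimators are routinely applied to predictors that are close to collinear, with the factor zoo as a leading example. The LASSO (Tibshirani, 1996) is unstable in such data, which motivated the Elastic Net (Zou and Hastie, 2005) and penalties that weight coefficients by rank (Bondell and Reich, 2008; Figueiredo and Nowak, 2016). Sun (2025) uses the latter, the ordered-weighted LASSO (OWL), to select asset pricing factors and reports higher out-of-sample Sharpe ratios than for LASSO, Ridge and Elastic Net. The oracle inequality in that paper does not explain this advantage. It is the LASSO bound plus a non-negative term, and it divides by a compatibility constant that vanishes when a relevant factor is duplicated.

This paper asks how large the variance of the OWL fit can be when correlations are arbitrary, and how the answer depends on the weights. We work with a fixed, column-bounded design and non-random weights above the noise level. Under sub-Gaussian errors, we prove an oracle inequality whose remainder is given by a small linear program in the weights. Under Gaussian errors, and for weights that vary by at most a factor of two and are small relative to a moderate $\ell_1$ radius, the same program determines the worst-case variance up to one logarithm. The tuning in Sun's theorem turns out to have the LASSO's worst-case rate. Weights that decline with the logarithm of the rank are polynomially more stable when there are many predictors, at the cost of more shrinkage. Under a source condition they also improve the total prediction error.

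Existing sharp bounds for OWL, also called SLOPE (Bogdan et al., 2015), assume orthogonal or Gaussian designs (Su and Candès, 2016) or restricted eigenvalues (Bellec et al., 2018). Figueiredo and Nowak (2016) allow clusters of correlated Gaussian predictors. For arbitrary designs the standard guarantee is the slow rate $N^{-1/2}$ (Bühlmann and van de Geer, 2011), which no tuning of the LASSO improves in general (Dalalyan et al., 2017). Convergence to a penalized population target has been studied for strongly or strictly convex penalties (Sridharan et al., 2008; Koltchinskii, 2009). The OWL penalty is piecewise linear, so it needs a different argument. We show that it nearly fixes the ranking of the coefficients, after which few directions remain in which to fit noise.

Section 2 gives the oracle inequality and the matching lower bound. Section 3 compares the four shrinkage methods, and Section 4 concludes. Proofs are in the appendices.

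## 2. Method

### 2.1. Baseline model

We observe a fixed $N\times K$ matrix $X$, with $K\ge3$, and

$$y=\mu+\epsilon. \tag{1}$$

In the discount factor regression of Sun (2025), $y$ holds the average returns of test assets and $X$ holds their covariances with the factors. Write $\|v\|_N^2=v'v/N$. The OWL estimator is

$$\hat b\in\arg\min_b\ \|y-Xb\|_N^2+\Omega(b),\qquad \Omega(b)=\sum_{j=1}^K w_j|b|_{[j]}, \tag{2}$$

where $|b|_{[1]}\ge\dots\ge|b|_{[K]}$ and $w_1\ge\dots\ge w_K$. In Sun's notation $w=\omega/N$. All minimizers have the same fit $X\hat b$. Three choices of weights are of particular interest:

$$w_j=\begin{cases}\lambda_1/N, & \text{LASSO},\\ \{\lambda_1+\lambda_2(K-j)\}/N, & \text{linear},\\ \Lambda\,(2-\log j/\log K), & \text{logarithmic}.\end{cases} \tag{3}$$

Let $Q(b)=\|\mu-Xb\|_N^2+\Omega(b)$ be the noise-free criterion and let $\bar b$ minimize it. We measure instability by the variance of the fit,

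$$V(\hat b)=\mathrm E\|X\hat b-\mathrm EX\hat b\|_N^2 .$$

The prediction risk $\mathrm E\|X\hat b-\mu\|_N^2$ is this variance plus the squared bias $\|\mathrm EX\hat b-\mu\|_N^2$.

### 2.2. Statistical properties

Appendix B states our three assumptions. They require $\|X^{(j)}\|_N\le1$ for each column, sub-Gaussian errors with scale $\sigma$, and non-random weights with $w_K\ge2\lambda_0$, where

$$\lambda_0=50\,\sigma\sqrt{\frac{\log K}{N}} .$$

Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

Sort the ranks into *bins* of weights that differ by less than the noise level:

$$B_l=\{j: l\lambda_0\le w_j<(l+1)\lambda_0\},\qquad n_l=|B_l|,\qquad k_l=\#\{j:w_j\ge l\lambda_0\}.$$

With sums taken over non-empty bins, define the *effective dimension* at radius $R$ by

$$d(R)=\max\Big\{\sum_l n_lu_l:\ 0\le u_l\le1,\ \sum_l k_lu_l\le R/\lambda_0\Big\}. \tag{4}$$

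Informally, the $n_l$ coefficients of a bin have room to move independently only if the $k_l$ largest coefficients are raised by one noise level. The radius limits how often this can be done. By linear programming duality,

$$d(R)=\min_{\eta\ge0}\{\eta R/\lambda_0+F(\eta)\},\qquad F(\eta)=\sum_l(n_l-\eta k_l)_+ . \tag{5}$$

**Theorem 2.1** (*Oracle inequality*). *Suppose Assumptions 1–3 hold, and let $\mu$ be arbitrary. Let $R\ge\lambda_0$ satisfy $\min_bQ(b)\le w_KR$. With probability at least $1-5K^{-2}$,*

$$\|X(\hat b-\bar b)\|_N^2\ \le\ Q(\hat b)-\min_bQ(b)\ \le\ \frac2N\epsilon'X(\hat b-\bar b)\ \le\ C\lambda_0^2\,d(R). \tag{6}$$

*The same inequalities hold in expectation.*

**Proof.** See Appendix C.

The theorem needs no sparsity, compatibility or correct specification. If $\mu=Xb^0$, the condition on $\min_b Q(b)$ holds for $R\ge(w_1/w_K)\|b^0\|_1$. The expectation of the first term in (6) bounds $V(\hat b)$. The expectation of the third is the amount by which in-sample squared error understates the error on an independent copy of $y$, so (6) also bounds overfitting.

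Let $\mathcal C(R)$ be the class of pairs $(X,b^0)$ that satisfy Assumption 1 and $\|b^0\|_1\le R$, with $\mu=Xb^0$.

**Theorem 2.2** (*Worst-case variance*). *Let $\epsilon\sim N(0,\sigma^2I)$, let Assumption 3 hold, and suppose $100w_1\le R\le N\lambda_0$. Then*

$$\sup_{\mathcal C(R)}V(\hat b)\ \ge\ c\,\frac{\sigma^2d(R)}{N}.$$

*If also $w_1\le2w_K$, the supremum is at most $C\sigma^2d(R)\log K/N$.*

**Proof.** See Appendix D.

It remains to evaluate $d(R)$.

**Proposition 2.3.** *Let $\rho=R/\lambda_0\ge1$.*

*(a) For all weights,*

$$c\min\Big\{K,\ \sqrt\rho+\frac{R}{\lambda_0+w_1-w_K}\Big\}\le d(R)\le\min\{K,\rho\}.$$

*(b) For linear weights with $\lambda_2>0$, $d(R)\asymp\min\{K,\ \rho,\ \sqrt{\rho+RN/\lambda_2}\}$.*

*(c) For logarithmic weights, $d(R)\le2\sqrt\rho+R\log K/\Lambda$.*

**Proof.** See Appendix E.

By (a), the bound (6) is never worse in order than the slow rate $\lambda_0R$. Part (a) also gives $d(R)\asymp\min\{K,\rho\}$ whenever $w_1-w_K\le\lambda_0$. This covers the LASSO, and also Theorem 2.1 of Sun (2025), whose conditions imply $w_1-w_K=o(\lambda_0)$. Parts (a) and (c) show that, for $\Lambda\ge2\lambda_0$, logarithmic weights minimize $d(R)$ among all weights in $[\Lambda,2\Lambda]$, up to a factor $C\log K$.

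## 3. Application: comparing shrinkage methods

For logarithmic weights with $\Lambda\ge2\lambda_0$, and for $R\ge\lambda_0$, Theorem 2.1 at radius $2R$ and Proposition 2.3(c) give

$$V(\hat b)\le\mathrm E\|X(\hat b-\bar b)\|_N^2\le C\Big(\frac{\lambda_0^2R\log K}{\Lambda}+\lambda_0^{3/2}R^{1/2}\Big)\quad\text{on }\mathcal C(R). \tag{7}$$

Raising $\Lambda$ lowers this bound and adds bias. Over a polynomially wide range, no estimator offers a materially better exchange.

**Theorem 3.1** (*Bias–variance frontier*). *Let $\epsilon\sim N(0,\sigma^2I)$. There is an absolute constant $C_1$ such that the following hold whenever $2C_1\lambda_0R\le\beta\le(\lambda_0R^3)^{1/2}$ and $R^2/\beta\le\min\{K,N\}$.*

*(a) Every estimator with squared bias at most $\beta$ throughout $\mathcal C(R)$ has worst-case variance at least $c\sigma^2R^2/(N\beta)$.*

*(b) OWL with logarithmic weights and $\Lambda=\beta/(C_1R)$ has squared bias at most $\beta$ and variance at most $C\sigma^2R^2\log^2K/(N\beta)$ throughout $\mathcal C(R)$.*

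**Proof.** See Appendix E.

Lower variance also lowers total risk when shrinkage causes little bias. Let $\Omega_0$ be the logarithmic penalty with $\Lambda=1$. Let $\mathcal S(R)$ consist of the pairs in $\mathcal C(R)$ for which

$$\Omega_0(b^0)-\Omega_0(b)\le5\,\|X(b^0-b)\|_N\quad\text{for all }b. \tag{8}$$

This is a source condition (Burger and Osher, 2004), or a bound on the large signal bias of Bellec (2018). It is a real restriction and is specific to OWL. It nevertheless allows dense coefficients and exactly collinear relevant factors.

**Theorem 3.2** (*Prediction risk*). *Let $\epsilon\sim N(0,\sigma^2I)$ and $100\lambda_0\le R\le\sigma\min\{K,N\}/\sqrt N$.*

*(a) OWL with logarithmic weights and $\Lambda=(\lambda_0^2R\log K)^{1/3}$ has risk at most $C(\sigma^2R\log^2K/N)^{2/3}$ throughout $\mathcal S(R)$.*

*(b) Every estimator has worst-case risk at least $c(\sigma^2R/N)^{2/3}$ on $\mathcal S(R)$.*

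*(c) There is a pair in $\mathcal S(R)$ at which, for all non-random $\alpha_1,\alpha_2\ge0$, least squares with penalty $\alpha_1\|b\|_1+\alpha_2\|b\|_2^2$ has either squared bias at least $R^2/100$ or variance at least $c\sigma R/\sqrt{N\log K}$.*

**Proof.** See Appendix E.

Part (c) covers LASSO, Ridge and Elastic Net, even with tuning chosen in knowledge of $b^0$. For fixed $R$ and $\sigma$, and ignoring logarithms, their worst-case risk on $\mathcal S(R)$ is at least of order $N^{-1/2}$, while OWL attains the minimax order $N^{-2/3}$. Table 1 collects the variance results.

**Table 1.** Worst-case variance of the fit over $\mathcal C(R)$.

| Method | Order of variance |
|---|---|
| LASSO, or OWL with $w_1-w_K\le\lambda_0$ | $N^{-1/2}$ |
| Ridge or Elastic Net with squared bias below $R^2/100$ | at least $N^{-1/2}$ |
| OWL, linear weights from $2\Lambda$ to $\Lambda$ | $\min\{N^{-1/2},\ N^{-1}\sqrt{K/\Lambda}\}$ |
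| OWL, logarithmic weights | $N^{-3/4}+(N\Lambda)^{-1}$ |

*Note:* Errors are Gaussian, $R$ and $\sigma$ are fixed, $N$ is large and $K\ge R\sqrt N/\sigma$. LASSO and OWL weights lie in $[2\lambda_0,R/100]$. Powers of $\log K$ are omitted.

Theorem 2.1 also allows strongly dependent test assets. Suppose returns $r_t$ and factors are i.i.d. jointly normal over $T$ periods, and each return has variance at most $\bar v$. The sample mean $\bar r$ is then independent of the sample covariance matrix $\hat C$. Condition on $\hat C$ and scale its columns to satisfy Assumption 1. Since the largest eigenvalue of $\mathrm{Var}(r_t)$ is at most $N\bar v$, Assumption 2 holds with $\sigma^2=N\bar v/T$.

With logarithmic weights we may take $R=\max\{\lambda_0,\|\mathrm Er_t\|_N^2/\Lambda\}$, because $\min_bQ(b)\le Q(0)$. For bounded means and variances and fixed $\Lambda\ge2\lambda_0$, the remainder in (6) is $O\{(\log K/T)^{3/4}+\log^2K/T\}$. This conditional bound covers the sampling error in $\bar r$, not that in $\hat C$.

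## 4. Conclusion

Under the conditions of Theorem 2.2, the robustness of the OWL fit to correlation can be read from its weights through (4). The shape of the weights matters. Nearly constant weights have the LASSO's worst-case rate, linear weights lose their advantage as the number of factors grows, and logarithmic weights retain it.

The gain requires weights spread over many noise levels and therefore costs bias. We prove an improvement in total risk only under (8). The results concern fitted values with non-random tuning, and do not establish stability of individual coefficients or higher Sharpe ratios. Cross-validated weights and the remaining logarithmic gaps are left for future work.

## Appendix A. The geometry of the OWL penalty

A face of the LASSO ball contains coefficient vectors with every possible ranking. A face of an OWL ball with well-spread weights nearly fixes the ranking. The lemma below shows that any vector close to such a face is close in $\ell_1$ to one low-dimensional subspace. It does not involve $X$.

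Write $\mathrm{dist}(b,U)=\min_{u\in U}\|b-u\|_1$.

**Lemma A.1.** *Let $w_K\ge2\lambda_0$ and $0\le\eta\le1/10$. Let $z\in\mathbb R^K$ be such that $D(b):=\Omega(b)-z'b\ge0$ for all $b$. There is a subspace $U\subset\mathbb R^K$ with $\dim U\le128F(\eta)\log K$ such that*

$$\mathrm{dist}(b,U)\le41\eta\|b\|_1+4D(b)/\lambda_0\quad\text{for all }b. \tag{A.1}$$

**Proof.** If $\eta=0$, then $F(\eta)=K$ and we take $U=\mathbb R^K$. Let $\eta>0$ and write $h=\lambda_0$.

*Step 1: reduction to level sets.* We use the standard level-set representation of $\Omega$ (see Bach, 2013). Let $\mathcal E$ be the set of the $2K$ signed coordinate vectors, and put $1_A=\sum_{a\in A}a$ for $A\subset\mathcal E$. With $A_x=\{a\in\mathcal E:a'b>x\}$,

$$b=\int_0^\infty1_{A_x}dx,\qquad \|b\|_1=\int_0^\infty|A_x|\,dx,\qquad D(b)=\int_0^\infty D(1_{A_x})\,dx .$$

Since $\mathrm{dist}(\cdot,U)$ is a seminorm, it suffices to prove (A.1) for $b=1_A$, where $A$ contains no opposite pair and $|A|=k\ge1$.

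For $t\ge0$ define

$$L_t=\{a\in\mathcal E:z'a>t\},\qquad I_t=\{a\in\mathcal E:|z'a-t|\le h\},$$

$$\Phi(t)=\sum_{a\in\mathcal E}(z'a-t)_+,\qquad \Psi(t)=\sum_j(w_j-t)_+,\qquad s(t)=\Psi(t)-\Phi(t).$$

Because $D(1_{L_t})\ge0$, we have $\Phi(t)\le\sum_{j\le|L_t|}(w_j-t)\le\Psi(t)$. Thus $s(t)\ge0$.

*Step 2: the cost of misplaced elements.* Set $t=w_k$, and let $B_l$ be the bin containing $k$. Then $\Omega(1_A)=kt+\Psi(t)$, while

$$z'1_A=kt+\Phi(t)-\sum_{a\in A\triangle L_t}|z'a-t|.$$

Subtracting gives $D(1_A)=s(t)+\sum_{a\in A\triangle L_t}|z'a-t|$. The set $M=(A\triangle L_t)\setminus I_t$ therefore satisfies

$$|M|\le\frac{D(1_A)-s(t)}h,\qquad A\triangle L_{t+h}=M\cup(A\cap I_t),\qquad |L_{t+h}|\le k+|M|. \tag{A.2}$$

*Step 3: the size of $I_t$.* Let $\tilde n=\sum_{|i-l|\le2}n_i$. We use the identity $(x+2h)_++(x-2h)_+-2x_+=(2h-|x|)_+$. As $t\ge2h$ and $s\ge0$ on $[0,\infty)$,

$$\begin{aligned}h|I_t|&\le\Phi(t-2h)+\Phi(t+2h)-2\Phi(t)\\&\le\Psi(t-2h)+\Psi(t+2h)-2\Psi(t)+2s(t)\ \le\ 2h\tilde n+2s(t).\end{aligned}$$

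Put $p_l=\sum_{|i-l|\le2}(n_i-\eta k_i)_+$. Each $k_i$ in this sum is at most $k+\tilde n$, so $\tilde n\le p_l+5\eta(k+\tilde n)$. Hence $\tilde n\le2p_l+10\eta k$ and $|I_t|\le4p_l+20\eta k+2s(t)/h$. It follows that

$$|I_t|\le8p_l\qquad\text{or}\qquad|I_t|\le40\eta k+4s(t)/h. \tag{A.3}$$

*Step 4: the subspace.* Let $U$ be spanned by two families of vectors, neither of which depends on $A$.

The first family is the union of the sets $I_{w_k}$ over all ranks $k$ for which the first alternative in (A.3) holds. Within one bin, these sets are covered by the two that correspond to the smallest and largest such $w_k$. The family thus has at most $16\sum_lp_l\le80F(\eta)$ elements.

For the second family, order $\mathcal E$ by decreasing $z'a$. Take the sum of the first $q$ elements for each $q\le K$ of the form $\lceil(1+\eta)^i\rceil$, $i=0,1,\dots$. There are at most $3\min\{K,1/\eta\}\log K$ such sums.

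To bound this number, let $q_0=\min\{K,\lfloor1/(4\eta)\rfloor\}\ge\min\{K,1/\eta\}/8$. Any bin $B_i$ that meets $\{1,\dots,q_0\}$ has $k_i\le q_0+n_i$, so $n_i-\eta k_i\ge0.9n_i-1/4\ge n_i/2$. Hence $F(\eta)\ge q_0/2$, and the second family has at most $48F(\eta)\log K$ elements. This proves the dimension bound.

Finally, $L_{t+h}$ is an initial segment of the ordering and has at most $K$ elements, so $\mathrm{dist}(1_{L_{t+h}},U)\le\eta|L_{t+h}|$. By (A.3), either $I_t\subset U$ or $|I_t|\le40\eta k+4s(t)/h$. In both cases (A.2) gives

$$\mathrm{dist}(1_A,U)\le|M|+40\eta k+4s(t)/h+\eta(k+|M|)\le41\eta k+4D(1_A)/h.\qquad\square$$

## Appendix B. Notations and assumptions

**Assumption 1** (*Scale*). $X$ is non-random and $\|X^{(j)}\|_N\le1$ for every column $j$.

**Assumption 2** (*Errors*). $\mathrm E\exp(v'\epsilon)\le\exp(\sigma^2v'v/2)$ for all $v\in\mathbb R^N$, where $\sigma>0$.

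**Assumption 3** (*Weights*). The weights are non-random and $w_1\ge\dots\ge w_K\ge2\lambda_0$.

Assumption 2 includes i.i.d. centred sub-Gaussian errors but does not require independence. The numerical constant in $\lambda_0$ is not optimized.

In the proofs, $\tau=\sigma/\sqrt N$ and $\langle u,v\rangle=u'v/N$. Orthonormality in $\mathbb R^N$ refers to this inner product. We use three standard facts.

1. A vector $z$ is a subgradient of $\Omega$ at $b$ if and only if $z'b=\Omega(b)$ and $z'x\le\Omega(x)$ for all $x$. The second condition holds when $z$ is a convex combination of signed permutations of $w$.
2. A vector $b$ solves (2) if and only if $2X'(y-Xb)/N$ is a subgradient of $\Omega$ at $b$.
3. The residual $y-X\hat b$ is the projection of $y$ on the convex set $\{r:2\langle r,Xb\rangle\le\Omega(b)\text{ for all }b\}$, and so is 1-Lipschitz in $y$.

Rescaling $u$ in (4) shows that $d(aR)\le a\,d(R)$ for $a\ge1$. The bin containing rank 1 has $k_l=n_l$, so $d(R)\ge1$ for $R\ge\lambda_0$.

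## Appendix C. Proof of Theorem 2.1

Let $z=2X'(\mu-X\bar b)/N$, which is a subgradient of $\Omega$ at $\bar b$. Then $D(b)=\Omega(b)-z'b$ is non-negative and $D(\bar b)=0$. Put $\Delta=\hat b-\bar b$ and $Z=2\langle\epsilon,X\Delta\rangle$. Expanding $Q$, and then using the optimality of $\hat b$, gives

$$\|X\Delta\|_N^2+D(\hat b)=Q(\hat b)-Q(\bar b)\le Z. \tag{C.1}$$

This proves the first two inequalities in (6).

Let $\eta$ attain the minimum in (5). If $\eta\le1/10$, take $U$ from Lemma A.1. Otherwise take $U=\{0\}$. Let $\Pi$ be the orthogonal projector on $XU$, which is non-random, and let $p$ be its rank. We split the noise along $\Pi$, as Dalalyan et al. (2017) do for spans of columns.

Let $\zeta$ be an independent standard normal vector in the range of $\Pi$, with respect to $\langle\cdot,\cdot\rangle$. By Assumption 2,

$$\mathrm E\exp\frac{\|\Pi\epsilon\|_N^2}{4\tau^2}=\mathrm E\exp\frac{\langle\zeta,\epsilon\rangle}{\sqrt2\,\tau}\le\mathrm E\exp\frac{\|\zeta\|_N^2}{4}=2^{p/2}. \tag{C.2}$$

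Consider the event on which, for all $j$,

$$2|\langle X^{(j)},\epsilon\rangle|\le\frac{\lambda_0}{10},\qquad 2|\langle(I-\Pi)X^{(j)},\epsilon\rangle|\le\frac{\lambda_0}{10},\qquad \|\Pi\epsilon\|_N^2\le\tau^2(2p+8\log K). \tag{C.3}$$

Each of the first $2K$ inequalities fails with probability at most $2\exp\{-\lambda_0^2/(800\tau^2)\}\le2K^{-3}$. The last fails with probability at most $K^{-2}$, by (C.2) and Markov's inequality. So (C.3) has probability at least $1-5K^{-2}$.

We have $\|\bar b\|_1\le Q(\bar b)/w_K\le R$. On (C.3), inequality (C.1) gives

$$w_K\|\hat b\|_1\le Q(\hat b)\le w_KR+\frac{\lambda_0}{10}(\|\hat b\|_1+R).$$

Hence $\|\hat b\|_1\le2R$ and $Z\le0.3\lambda_0R$. If $\eta>1/10$, then $d(R)\ge R/(10\lambda_0)$ and (6) follows.

If $\eta\le1/10$, apply (A.1) to $\hat b$ and $\bar b$, and then use (C.1):

$$\begin{aligned}Z&\le2\|\Pi\epsilon\|_N\|X\Delta\|_N+\frac{\lambda_0}{10}\,\mathrm{dist}(\Delta,U)\\&\le2\|\Pi\epsilon\|_N^2+\tfrac12\|X\Delta\|_N^2+13\eta\lambda_0R+\tfrac12D(\hat b)\\&\le2\|\Pi\epsilon\|_N^2+13\eta\lambda_0R+Z/2 .\end{aligned}$$

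Since $p\le128F(\eta)\log K$ and $d(R)\ge1$, we obtain

$$Z\le C\lambda_0^2\{1+F(\eta)+\eta R/\lambda_0\}\le C\lambda_0^2d(R).$$

For the expectation, let $\Pi_X$ project on the column space of $X$. By (C.1), $0\le Z\le4\|\Pi_X\epsilon\|_N^2$ always. Inequality (C.2) applied to $\Pi_X$ gives $\mathrm E\|\Pi_X\epsilon\|_N^4\le C\tau^4K^2$. By Cauchy–Schwarz, the complement of (C.3) contributes at most $C\tau^2$ to $\mathrm EZ$. $\square$

## Appendix D. Proof of Theorem 2.2

If $w_1\le2w_K$, the upper bound follows from Theorem 2.1 at radius $2R$. For the lower bound we use an averaged Cramér–Rao inequality. The argument is classical; see Gill and Levit (1995) and Derumigny and Schmidt-Hieber (2023).

**Lemma D.1.** *Let $Y\sim N(\vartheta,\tau^2I_G)$ with $\vartheta\in[0,\ell]^G$. Suppose a possibly randomized estimator satisfies $\|\mathrm E\hat\vartheta-\vartheta\|_2^2\le G\ell^2/(16\pi^2)$ on this cube. Then $\sup_\vartheta\sum_g\mathrm{Var}(\hat\vartheta_g)\ge G\tau^2/4$.*

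**Proof.** We may assume that the supremum $V^*$ is finite. Then $m(\vartheta)=\mathrm E\hat\vartheta$ is smooth, and

$$\sum_g\partial_gm_g=\tau^{-2}\sum_g\mathrm{Cov}(\hat\vartheta_g,Y_g)\le\sqrt{GV^*}/\tau .$$

The density $f(\vartheta)=\prod_g(2/\ell)\sin^2(\pi\vartheta_g/\ell)$ vanishes on the boundary of the cube and has $\int\|\nabla f\|_2^2/f=4\pi^2G/\ell^2$. Integration by parts and Cauchy–Schwarz give

$$\int f\sum_g\partial_gm_g=G-\int(m-\vartheta)'\nabla f\ge G/2 .$$

Combining the two displays proves the claim. $\square$

*Step 1: dividing the ranks.* A *layout* divides the ranks $2,\dots,K'$, for some $1\le K'\le K$, into consecutive intervals $T_1,T_2,\dots$ called *tiers*. Tier $i$ consists of $q_i$ consecutive *groups* of equal size $m_i$, and its last rank is $t_i$. We require that each tier either is a single group or lies within one bin, and that

$$\sum_it_i/m_i\le R/(1000\lambda_0). \tag{D.1}$$

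Let $G=1+\sum_iq_i$. We first find a layout with $G\ge c\,d(R)$.

Solve (4) at radius $R/2000$. The value is at least $d(R)/2000$, and some optimal $u$ has at most one fractional coordinate. There are two cases.

Suppose the bins with $u_l=1$ contain at least $d(R)/4000$ ranks. Make each of them, with rank 1 removed, a tier of singletons. Make each maximal run of other ranks $j\ge2$ that precedes such a tier a one-group tier. The sum in (D.1) is at most $2\sum_{u_l=1}k_l$, so (D.1) holds, and $G\ge d(R)/4000$.

Otherwise one bin has $0<u_l<1$ and $n_lu_l\ge d(R)/4000$. Put $m=\lceil1/u_l\rceil$ and $q=\lfloor(n_l-1)/m\rfloor$, so that $q+1\ge n_lu_l/2$. If $q\le1$, use the empty layout, for which $G=1\ge(q+1)/2$. If $q\ge2$, let the last $(q-1)m$ ranks of the bin form a tier of $q-1$ groups. Let all earlier ranks $j\ge2$ form a one-group tier, whose size is at least $m$. Then $G=q+1$, and (D.1) holds because its sum is at most $2k_lu_l$.

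*Step 2: the design.* Since $q_i\le t_i/m_i$ and $R\ge200\lambda_0$, we have $G\le R/\lambda_0\le N$. Choose orthonormal vectors $v_0$ and $v_g$, one for each group $g$. Let $c_i$ be the mean weight in tier $i$. Set

$$X^{(1)}=\frac{v_0}2,\qquad X^{(j)}=\frac{c_i}{2w_1}v_0+\frac{v_g}2\quad\text{for }j\text{ in group }g\text{ of tier }i.$$

All remaining columns and their coefficients are zero. Assumption 1 holds.

Define

$$\delta_i=56\lambda_0/m_i,\qquad H_i=\delta_i+2\sum_{i'>i}\delta_{i'},\qquad J_i=[H_i-\delta_i,H_i+\delta_i].$$

The intervals $J_i$ are non-negative, and each lies weakly above the next. If $b_j\in J_i$ for all $j\in T_i$ and all $i$, then (D.1) gives

$$\sum_{j=2}^{K'}b_j\le2\sum_it_i\delta_i\le R/8. \tag{D.2}$$

For $\vartheta\in[0,26\lambda_0]^G$, put $b_j^0=H_i+2\vartheta_g/m_i\in J_i$ on group $g$ of tier $i$. Choose $b_1^0$ so that $\langle v_0,Xb^0\rangle=R/4+\vartheta_0$. By (D.2), $0\le b_1^0\le R/2+52\lambda_0$ and $\|b^0\|_1\le R$. The coordinates $Y_g=\langle v_g,y\rangle$ are

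$$Y_0=R/4+\vartheta_0+\xi_0,\qquad Y_g=m_iH_i/2+\vartheta_g+\xi_g,$$

where the $\xi_g$ are independent $N(0,\tau^2)$.

*Step 3: the OWL solution.* With probability greater than $1/2$, all $|\xi_g|\le\lambda_0$, including $g=0$. We solve (2) on this event.

For tier $i$, form the vector of the mean weights of its $q_i$ groups, and let $\mathcal P_i$ be the convex hull of its permutations. Let $\gamma$ be the Euclidean projection of $(Y_g+c_i)_g$ on $\mathcal P_i$. The tier is a single group or lies in one bin, so $|\gamma_g-c_i|\le\lambda_0$. On group $g$ put

$$\tilde b_j=2(Y_g+c_i-\gamma_g)/m_i\in J_i .$$

Choose $\tilde b_1$ so that $\langle v_0,y-X\tilde b\rangle=w_1$. By (D.2),

$$\tilde b_1\ge2(R/4-\lambda_0-w_1-R/16)\ge R/8,$$

so $\tilde b_1$ is the largest coefficient. The residual has coordinate $\gamma_g-c_i$ along $v_g$. Hence $z=2X'(y-X\tilde b)/N$ equals $w_1$ at rank 1, $\gamma_g$ on group $g$, and zero beyond $K'$. It is therefore a convex combination of signed permutations of $w$.

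By the projection property, $\gamma$ maximizes over $\mathcal P_i$ the inner product with the group values of $\tilde b$ in tier $i$. As the tiers are ordered, $z'\tilde b=\Omega(\tilde b)$. Thus $\tilde b$ solves (2).

*Step 4: the variance.* Let $r_g=\langle v_g,y-X\hat b\rangle$. With probability greater than $1/2$, $r_0=w_1$ and $|r_g|\le\lambda_0$ for $g\ne0$. The residual is 1-Lipschitz, so the Gaussian Poincaré inequality gives $\mathrm{Var}(r_g)\le\tau^2$. A mean lies within one standard deviation of a median. Therefore $|\mathrm Er_0-w_1|\le2\lambda_0$, and $|\mathrm Er_g|\le2\lambda_0$ for $g\ne0$.

It follows that the estimators

$$\hat\vartheta_0=\langle v_0,X\hat b\rangle+w_1-R/4,\qquad \hat\vartheta_g=\langle v_g,X\hat b\rangle-m_iH_i/2$$

each have absolute bias at most $2\lambda_0\le26\lambda_0/(4\pi)$. Lemma D.1 yields $\sup V(\hat b)\ge G\tau^2/4\ge c\tau^2d(R)$. $\square$

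## Appendix E. Remaining proofs

**Proof of Proposition 2.3.** (a) The upper bound follows from $\sum_ln_l=K$ and $n_l\le k_l$. Suppose the ranks $1,\dots,q$ meet $\nu$ bins. The choice $u_l=|B_l\cap\{1,\dots,q\}|/n_l$ has $\sum_ln_lu_l=q$, and $k_lu_l\le q$ for each $l$. Scaling it down if necessary gives

$$d(R)\ge\min\{q,\rho/\nu\}. \tag{E.1}$$

Apply this with $q=\lfloor\min\{K,\sqrt\rho\}\rfloor$ and $\nu\le q$. Apply it again with $q=K$ and $\nu\le2+(w_1-w_K)/\lambda_0$. The larger of the two bounds proves (a).

(b) Each bin has at most $n=1+N\lambda_0/\lambda_2$ elements. Only bins with $k_l<n/\eta$ contribute to $F(\eta)$, so $F(\eta)\le n/\eta$. By (5), $d(R)\le2\sqrt{n\rho}$, and $n\rho=\rho+RN/\lambda_2$. Together with (a), this gives the upper bound. For the lower bound take $q=\lfloor\min\{K,\rho,\sqrt{n\rho}\}\rfloor$. Then

$$\nu\le\min\{q,\,2+q/(n-1)\}\le2+2q/n,$$

so $q\nu\le4\rho$, and (E.1) gives $d(R)\ge q/4$.

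(c) Put $\eta_0=\lambda_0\log K/\Lambda$. If a bin has first rank $j$, then $\log(k_l/j)<\eta_0$, and hence $n_l\le1+\eta_0k_l$. The $k_l$ of non-empty bins are distinct positive integers, so

$$F(\eta_0+\eta)\le\sum_l(1-\eta k_l)_+\le1/\eta .$$

Take $\eta=\rho^{-1/2}$ and evaluate (5) at $\eta_0+\eta$. $\square$

**Proof of Theorem 3.1.** For $\Lambda\ge2\lambda_0$ and $R\ge\lambda_0$, Theorem 2.1 and Proposition 2.3(a) bound the risk on $\mathcal C(R)$ by

$$\mathrm EQ(\hat b)\le Q(b^0)+C\lambda_0R\le C_1\Lambda R,$$

where we take $C_1\ge80$. The assumed range of $\beta$ implies $R\ge\lambda_0$, $\beta/(C_1R)\ge2\lambda_0$ and $\lambda_0^{3/2}R^{1/2}\le\lambda_0^2R^2/\beta$. Part (b) now follows from (7).

The same range gives $\beta^2\le\lambda_0R^3\le\beta R^2/(2C_1)$, so $G=\lfloor R^2/(16\pi^2\beta)\rfloor\ge1$. Take $G$ orthonormal columns with coefficients in $[0,R/G]$, and set all other columns and coefficients to zero. Lemma D.1 with $\ell=R/G$ proves (a). $\square$

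**Proof of Theorem 3.2.** Write $w_j^0=2-\log j/\log K$. By Cauchy–Schwarz, (8) holds if $X'v/N$ is a subgradient of $\Omega_0$ at $b^0$ for some $v$ with $\|v\|_N\le5$. Below, $v_*,v_0,v_1,\dots$ are orthonormal, and unspecified columns and coefficients are zero. The bounds on $R$ ensure that there are enough rows and columns.

(a) The inequality $Q(\bar b)\le Q(b^0)$ and (8) give $\|X(\bar b-b^0)\|_N\le5\Lambda$. The chosen $\Lambda$ is at least $2\lambda_0$, and both terms on the right of (7) are at most $C\Lambda^2$. The risk is therefore at most $C\Lambda^2$.

(b) Let $k=\lfloor R/(10\tau)\rfloor$ and $G=\lfloor k^{2/3}\rfloor$. Let $\bar w$ be the mean of $w_1^0,\dots,w_k^0$, and let $a=w_{k+1}^0$. Set

$$X^{(j)}=\bar wv_0/4\quad(j\le k),\qquad X^{(k+g)}=av_0/4+v_g/2\quad(1\le g\le G).$$

For $\vartheta\in\{0,\tau\}^G$, put $b_{k+g}^0=2\vartheta_g$. Give the first $k$ coefficients the common value

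$$4\tau-\frac{2a}{k\bar w}\sum_g\vartheta_g\in[2\tau,4\tau].$$

Then $\|b^0\|_1\le6k\tau\le R$ and $Xb^0=k\bar w\tau v_0+\sum_g\vartheta_gv_g$.

Assign distinct ranks $j(g)\in\{k+1,\dots,k+G\}$ in decreasing order of $\vartheta_g$, and let

$$v=4v_0+2\sum_g(w_{j(g)}^0-a)v_g .$$

Then $X'v/N$ equals $\bar w$ on the first $k$ coordinates and $w_{j(g)}^0$ at coordinate $k+g$, so it is a subgradient at $b^0$. Moreover $\|v\|_N^2\le16+4G(G/k)^2\le20$. All these pairs thus lie in $\mathcal S(R)$.

Under the uniform prior on $\vartheta$, we have $G$ independent problems of estimating a mean in $\{0,\tau\}$ from noise $N(0,\tau^2)$. The Bayes risk is at least $cG\tau^2\ge c(\tau^2R)^{2/3}$.

(c) We use a common-component design similar to that of Dalalyan et al. (2017, Example 2). Let $G=\lfloor R/\lambda_0\rfloor\ge100$, and set

$$X^{(1)}=v_*,\quad b_1^0=\frac R2,\qquad X^{(1+g)}=\frac{v_0+v_g}{\sqrt2},\quad b_{1+g}^0=\frac R{2G}\quad(1\le g\le G).$$

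Let $\bar w$ now be the mean of $w_2^0,\dots,w_{G+1}^0$. The vector $v=2v_*+\sqrt2\,\bar wv_0$ has $\|v\|_N^2\le12$, and $X'v/N$ is a subgradient at $b^0$. So the pair lies in $\mathcal S(R)$.

The first estimated coefficient is $\langle v_*,y\rangle$, soft-thresholded at $\alpha_1/2$ and divided by $1+\alpha_2$. If $\alpha_1>R/4$ or $\alpha_2>1$, its mean is at most $3R/8+\tau$. The squared bias is then at least $R^2/100$.

Otherwise let $X_B$ hold the other $G$ non-zero columns, with Gram matrix $\Gamma=X_B'X_B/N=(I+\mathbf 1\mathbf 1')/2$. Their estimated coefficients equal

$$\tilde b=(\Gamma+\alpha_2I)^{-1}(X_B'y/N-\alpha_1\mathbf 1/2)$$

whenever all entries of $\tilde b$ are positive. Each entry is normal, with mean at least $R/(8G)\ge\lambda_0/8$ and variance at most $2\tau^2$. All are therefore positive with probability at least $1-K^{-8}\ge3/4$.

Every eigenvalue $e$ of $\Gamma$ is at least $1/2$. The Gaussian vector $X_B\tilde b$ thus has variance $\tau^2e^2/(e+\alpha_2)^2\ge\tau^2/9$ in each of $G$ orthonormal directions.

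Write the variance of the fit as half the expected squared distance between fits from two independent samples. With probability at least $1/2$, the formula for $\tilde b$ applies in both samples. A centred normal variable retains an absolute positive fraction of its second moment on any event of probability at least $1/2$. Summing over the $G$ directions gives a variance of at least $cG\tau^2\ge c\sigma R/\sqrt{N\log K}$. $\square$

## Data availability

No data were used.
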